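\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wg}[1]{[#1]^{\wedge}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}

\title{\LARGE \bf Omnidirectional Flight with Four Fixed Bidirectional Rotors\\ in a Model with Rotor Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnidirectional multirotor with fixed-tilt rotors is commonly held to need six bidirectional or seven unidirectional rotors. We show that, for pose tracking to arbitrary accuracy, the minimum numbers are four and five once the rotors' angular momentum is kept in the equations of motion. Each rotor then acts as a thruster and a reaction wheel at the same time. Our model has quadratic thrust, first-order speed dynamics, known parameters, and no reversing delay. With unsaturated commands, every bidirectional platform that can balance gravity at all attitudes tracks every maneuver with bounded, Lipschitz acceleration and angular velocity, from any initial state, to any pose tolerance. The rotor speeds stay bounded as the tolerance shrinks, although the commands do not. Tracking the angular velocity as well takes exactly five bidirectional rotors. With bounded commands and any positive thrust margin, an explicit four-rotor platform is locally stabilized at every pose with exponential convergence, and it can follow any path sufficiently slowly. Neither controller measures rotor speeds. Both four-rotor results become false if the rotor momentum is neglected.
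\end{abstract}

\section{Introduction}\label{int}
A multirotor that can hold any attitude can point a sensor or a tool in any direction without a gimbal. With fixed-tilt rotors, such vehicles have been built with six or eight bidirectional rotors~\cite{park,bres} and designed with seven unidirectional ones~\cite{tog}. Every rotor adds mass and cost, so the smallest admissible number is a basic design quantity. The accepted answer is six bidirectional or seven unidirectional rotors~\cite{lee,tog}. It comes from requiring an allocation matrix of rank six, a requirement that is often written into the definition of omnidirectionality~\cite[Def.~5]{ham}. Even for hovering at one attitude, the standard conditions ask for three independent moments~\cite{mich,ham}. Designs that reduce the number of motors add mechanisms, such as hinged blades~\cite{paulos} or passive joints~\cite{pendu}. Table~\ref{table1} lists the fixed-tilt results.

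\begin{table*}[t]
\centering
\caption{Omnidirectional flight with fixed-tilt rotors. Our entries refer to the platforms of Section~\ref{ex}.}
\label{table1}
\small
\begin{tabular}{r|lccl}
\hline\hline
Method & Propeller Type & Rotors & Allocation Rank & Guarantee\\
\hline
\cite{park}, \cite{bres} & Bidirectional & 6, 8 & 6 & --\\
\cite{tog} & Unidirectional & $\ge7$ & 6 & --\\
\cite{lee} & Bi/Unidirectional & $\ge6$ / $\ge7$ & 6 & Almost global exponential tracking (linear thrust lag, no saturation)\\
\hline
\textbf{Theorem 1} & Bi/Unidirectional & 4 / 5 & 4 & Global pose tracking to any tolerance (no saturation)\\
\textbf{Theorem 1} & Bidirectional & 5 & $\le5$ & Global pose and velocity tracking to any tolerance (no saturation)\\
\textbf{Theorem 2} & Bi/Unidirectional & 4 / 5 & 4 & Local stabilization of every pose (bounded commands)\\
\hline\hline
\end{tabular}
\end{table*}

In this literature the rotor dynamics are a loss to be compensated. Lee \textit{et al.}~\cite{lee} cancel a linear thrust lag on a fully actuated platform without measuring the rotor states. They set aside the more accurate rotor-speed model because thrust is nonlinear in speed. Recent work shows that this nonlinearity obstructs exact thrust tracking at reversals~\cite{ali}, so that exact wrench allocation needs redundant rotors~\cite{franchi}. However, the inertia that causes the lag also stores angular momentum, and its reaction torque is already used in quadrotor yaw control~\cite{smeur}.

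In this paper, we use the inertia and the nonlinearity together. A rotor's momentum is linear in its speed and its thrust is quadratic, so speed modulation can set their mean values separately. We assign the thrusts to translation and the momenta to rotation. The propeller drag always leaves at least one axis of pure moment, and a small coning motion lets this one axis unload the stored momentum in all directions. Near hover, a second-order version of this mechanism works with arbitrarily small changes of the commands.

Our starting point is~\cite{lee}, from which we take the rotor-speed model, the PD force law, and the idea of compensating the lag by feedforward. Oscillatory tracking is known for underactuated mechanical systems~\cite{mcb,bls}, with forces that diverge as the tolerance shrinks. Here the thrusts stay bounded and only the motor commands grow. Attitude control by thrusters or wheels is classical~\cite{crouch}. Our hover analysis applies the power series method of Coron and Cr\'epeau~\cite{cc} and iterative state steering~\cite{lo}.

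We make three contributions. i) With unsaturated commands, we prove that a bidirectional platform can track every maneuver to arbitrary pose accuracy if and only if it can statically balance gravity at every attitude (Theorem~1 and Proposition~6). ii) With bounded commands, we prove local controllability and stabilization at every regular hover state of a balanced platform with one moment axis (Theorem~2). For an explicit quadrotor, this covers every pose. iii) We prove that the resulting rotor counts for tracking are minimal, and that the lower bounds six and seven return when the rotor momentum is dropped (Theorem~3).

\section{Modeling}\label{mod}
We assume a rigid frame with $n$ axisymmetric fixed-pitch rotors and known parameters. Aerodynamic interference and reversing delay are neglected. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\wg{x}y=x\times y$, and $\dagger$ for the pseudo-inverse.

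The rotor speeds $\Omega$ lie in $\cU=\R^n$ for bidirectional rotors and in $\cU=[0,\infty)^n$ for unidirectional ones. After scaling each speed by the square root of its lift coefficient, the thrusts and speeds obey
\begin{equation}\label{rotor}
f=\phi(\Omega),\qquad \alpha\dot\Omega=u-\Omega .
\end{equation}
Here $\phi(s)=s|s|$ acts componentwise, and $\alpha$ is a diagonal matrix of positive, possibly different, time constants. The command $u\in\R^n$ is measurable and locally bounded. For a unidirectional rotor, a negative command means active braking. We will use $\phi(st)=\phi(s)\phi(t)$ and
\begin{equation}\label{philip}
|\phi(x+y)-\phi(x)|\le(2|x|+|y|)\,|y| .
\end{equation}

Rotor $i$ has unit axis $z_i$ and position $l_i$ relative to the center of mass. Its drag-to-thrust ratio is $\kappa_i\ne0$, and its momentum per unit speed is $\gamma_i\neq0$. The signs of these two constants encode the handedness. Define the $3\times n$ matrices with columns
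\begin{equation}
A_F=[z_i],\quad A_M=[l_i\times z_i+\kappa_iz_i],\quad G=[\gamma_iz_i].
\end{equation}
The allocation matrix $A$ is given by $Af=(A_Ff,A_Mf)$. Let $m$ be the mass, $J\succ0$ the inertia tensor with locked rotors, and $\hat z$ the upward unit vector. The equations of motion are
\begin{align}
\dot p&=v,\qquad m\dot v=-mg\hat z+RA_Ff,\qquad \dot R=R\wg{\omega},\\
J\dot\omega&=-\omega\times(J\omega+G\Omega)-G\dot\Omega+A_Mf .\label{eom}
\end{align}
The usual model sets $G=0$. In terms of the total angular momentum, \eqref{eom} reads
\begin{equation}\label{mom}
\Pi=J\omega+G\Omega,\qquad H=R\Pi,\qquad \dot H=RA_Mf .
\end{equation}

\textit{Definition 1:} A platform is \emph{balanced} if for every $F\in\R^3$ there is $f\in\cU$ with $Af=(F,0)$.

By scaling, this says that gravity can be cancelled with zero moment at every attitude. It says nothing about control.

\textit{Definition 2:} A \emph{maneuver} is a trajectory $(p_d,R_d)$ on $[0,\infty)$ whose acceleration $\dot v_d$ and body angular velocity $\omega_d$ are bounded and Lipschitz. Put $e_p=p-p_d$ and $e_v=v-v_d$. A platform is \emph{pose-omnidirectional} if for every maneuver there is $S$ such that, for every $\varepsilon>0$, some solution satisfies
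\begin{equation}\label{def}
\sup_t\,(|\Omega|+|\omega|)\le S,\quad \limsup_{t\to\infty}\,(|e_p|+|R-R_d|)\le\varepsilon .
\end{equation}
It is \emph{twist-omnidirectional} if this holds with $|e_v|+|\omega-\omega_d|$ added to the error.

\textit{Lemma 1:} A balanced platform has $\rank G=3$, and there is a unit vector $a$ with $(0,a)\in\im A$. It has $n\ge4$, and $n\ge5$ if its rotors are unidirectional.

\begin{proof}
The axes span $\R^3$, so $G$ has rank three. The $i$-th column of $A_M$ has component $\kappa_i\ne0$ along $z_i$. Hence $\im A=\R^3\times\im A_M$ has dimension at least four. For unidirectional rotors, the thrusts that produce $(F,0)$ and $(-F,0)$, with $F\ne0$, add up to a nonzero element of $\ker A$.
\end{proof}

\section{Geometric Tracking Control}\label{geo}
In this section the commands are not saturated. We fix a maneuver, a moment axis $a$ from Lemma~1, and arbitrary positive gains $k_p,k_v,k_R,k_H$. The platform is balanced and satisfies one of the following conditions.
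\begin{itemize}
\item[(C1)] The rotors are bidirectional.
\item[(C2)] The rotors are unidirectional, and there are vectors $N_A\in\ker A$ and $N_G\in\ker G$ with strictly positive entries.
\item[(C3)] The rotors are bidirectional, and the axes that remain after removing any two rotors span $\R^3$.
\end{itemize}
Condition (C3) is a special case of (C1) for which we use a different allocator. The controller measures $(p,v,R,\omega)$ at times $0=t_0<t_1<\cdots$. It keeps a planned rotor speed $\Omega^p$, with $\Omega^p(0)=0$. A subscript $k$ denotes the value at $t_k$.

\subsection{Translational Controller}
The desired mean force over step $k$ is the PD force of~\cite{lee},
\begin{equation}\label{Fk}
F_k=R^T(-k_pe_p-k_ve_v+mg\hat z+m\dot v_d)\big|_{t_k}.
\end{equation}

\subsection{Rotational Controller}
Let $\sigma>0$ be small, and let $q(t)\perp a$ be a unit vector that turns about $a$ at the constant rate $\sigma^{-2}$. We add a coning motion to the desired attitude:
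\begin{equation}\label{Rr}
R_r=R_d\exp(\sigma^3\wg{q}),\qquad \dot R_r=R_r\wg{\omega_r}.
\end{equation}
Let $e_R$ be any vector with $R_r^TR=\exp\wg{e_R}$ and $|e_R|\le\pi$. At $t_k$ we set
\begin{align}
\omega^c_k&=R^TR_r\omega_r-k_Re_R, & \hat\Pi_k&=J\omega+G\Omega^p,\\
h_k&=\hat\Pi_k-J\omega_k^c, & M_k&=-k_H(a\cdot\hat\Pi_k)\,a .\label{hk}
\end{align}
The rotor momentum $h_k$ steers the attitude. The moment $M_k$ only unloads the total momentum.

\subsection{Control Allocation}
\textit{Proposition 1:} (Joint allocation of wrench and momentum) Let $F,h\in\R^3$ and $M\in\R a$. Let $W_0=0$ under (C1) or (C2). Under (C3), let $W_0=G^\dagger h^-$ for some $h^-\in\R^3$. Put $\varrho=1+|F|+|M|+|h|+|W_0|$. There is a Lipschitz map $W:[0,1]\to\cU$ with $W(0)=W_0$, $|W|\le C\varrho$, and
\begin{equation}\label{alloc}
\int_0^1A\phi(W)\,ds=(F,M),\qquad \int_0^1GW\,ds=h,
\end{equation}
where $C$ depends only on the platform. Under (C1) or (C2), $W(1)=0$. Under (C3), $W(1)=G^\dagger h$ and $|GW-h|\le|h^--h|$ on $[0,1]$.

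\begin{proof}
Let $\bar f=A^\dagger(F,M)$. A triangular pulse $\chi$ of height $y$ and base $d$ has $\int\chi=yd/2$ and $\int\phi(\chi)=\phi(y)d/3$.

(C1) Take two adjacent pulses of heights $2$ and $-1$. If their bases are in the ratio $1:4$, only $\int\phi(\chi)$ vanishes. If the ratio is $1:2$, only $\int\chi$ vanishes. Rescaling gives $\chi_1,\chi_2$ with disjoint supports in $(0,1)$ and
\[
\textstyle\int\chi_1=\int\phi(\chi_2)=1,\qquad \int\phi(\chi_1)=\int\chi_2=0 .
\]
Take $W=\chi_1G^\dagger h+\chi_2\,\phi^{-1}(\bar f)$.

(C2) Choose $C_1$ so that all entries of $\bar W=G^\dagger h+C_1\varrho N_G$ are at least $\varrho$. Then choose $C_2$ so that $f'=\bar f+C_2\varrho^2N_A$ has $f_i'\ge\frac43\bar W_i^2$. Both constants can be chosen to depend only on the platform. Let $W_i$ be a pulse of height $3f_i'/(2\bar W_i)$ and base $4\bar W_i^2/(3f_i')\le1$. Then $\int W=\bar W$ and $\int\phi(W)=f'$.

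(C3) The coordinates $\Omega_i$, viewed as linear forms on $\ker G$, are pairwise independent. Indeed, a relation between two of them is a vector $G^Ty$ with at most two nonzero entries, and (C3) forces $y=0$. So for each $i$ there is a point of $\ker G$ at which only $\Omega_i$ vanishes. Near that point $\phi(\Omega_i)$ is not twice differentiable, while the other $\phi(\Omega_j)$ are smooth. The $n$ functions $\phi(\Omega_i)$ are therefore linearly independent on $\ker G$. Hence there are $N_1,\dots,N_n\in\ker G$ such that $P=[\phi(N_l)]$ is invertible.

Take pulses $\psi_l$ with disjoint supports in $(0,1)$ and $\int\phi(\psi_l)=1$. For $y\in\R^n$ set
\[
W_y=G^\dagger\big(h+(1-s)(1-3s)(h^--h)\big)+\sum_l\phi^{-1}(y_l)\psi_lN_l .
\]
The polynomial $(1-s)(1-3s)$ has mean zero and modulus at most one. So the endpoint and momentum conditions hold for every $y$. By \eqref{philip}, $\int\phi(W_y)=Py+r(y)$, where $r$ is continuous and $|r(y)|\le C\varrho(\varrho+|y|^{1/2})$. For large $C_3$, the map $y\mapsto P^{-1}(\bar f-r(y))$ sends the ball of radius $C_3\varrho^2$ into itself. Brouwer's theorem gives a fixed point $y$, and we take $W=W_y$.
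\end{proof}

Let $W_k$ be the waveform for $(F_k,M_k,h_k)$ that starts at $\Omega^p(t_k)$. For a constant $0<\delta\le\min(1,1/k_R)$, the control law is
\begin{gather}
\rho_k=1+(|e_p|+|e_v|+|\omega|+|\Omega^p|)\big|_{t_k},\quad \delta_k=\delta/\rho_k^3,\nonumber\\
t_{k+1}=t_k+\delta_k,\qquad \Omega^p(t)=W_k\big((t-t_k)/\delta_k\big),\nonumber\\
u=\Omega^p+\alpha\dot\Omega^p .\label{law}
\end{gather}
By \eqref{rotor}, $\Omega-\Omega^p=e^{-\alpha^{-1}t}\Omega(0)$. Thus no rotor measurement is needed, and $\Omega$ stays in $\cU$.

\subsection{Stability Analysis}
Below, $C$ and $\lambda>0$ depend only on the platform, the gains, and the maneuver. The constant $C_\sigma$ may also depend on $\sigma$. The symbol $E$ denotes a transient $Ke^{-\lambda t}$, where $K$ may also depend on the initial state but not on $\sigma$ or $\delta$. These quantities may change from line to line. Since $\delta_k\le1$, $E$ may be evaluated anywhere in a step. By \eqref{Rr}, $\omega_r$ is $C_\sigma$-Lipschitz and
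\begin{equation}\label{close}
|R_r-R_d|+|\omega_r-\omega_d|\le C\sigma .
\end{equation}

\textit{Proposition 2:} (Momentum unloading through one axis) For every sufficiently small $\sigma$ there is $\lambda_\sigma>0$ such that the transition matrix of
\begin{equation}\label{dump}
\dot H=-k_H(R_ra)(R_ra)^TH
\end{equation}
from time $s$ to time $t\ge s$ has norm at most $2e^{-\lambda_\sigma(t-s)}$.

\begin{proof}
Fix a time $s$ and a unit vector $x$. Put $y=R_d^Tx$, $q'=q\times a$, and
\[
\beta=x\cdot R_ra=\cos(\sigma^3)\,y\cdot a+\sin(\sigma^3)\,y\cdot q' .
\]
If $|y(s)\cdot a|\ge1/2$, then $|\beta(s)|\ge1/4$. Otherwise let $\tau=\pi\sigma^2$ and pick $t\in[s,s+2\tau]$ with $y(s)\cdot q'(t)\ge\sqrt3/2$. Since $q'(t+\tau)=-q'(t)$ and $\dot y$ is bounded and Lipschitz,
\[
\beta(t)-2\beta(t+\tau)+\beta(t+2\tau)\ge2\sqrt3\sin(\sigma^3)-C\sigma^4\ge2\sigma^3 .
\]
In both cases $|\beta|\ge\sigma^3/2$ somewhere in $[s,s+1]$. As $|\dot\beta|\le C$, the integral $\int_s^{s+1}\beta^2$ has a positive lower bound independent of $s$ and $x$. For a bounded regressor, this persistent excitation implies uniform exponential stability of \eqref{dump}~\cite{anderson}. Hence $|H|$ is halved within a fixed time. It never increases, which gives the constant $2$.
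\end{proof}

\textit{Proposition 3:} (Mean motion and attitude error) Let a bar denote the mean over $[t_k,t_{k+1}]$. On every step,
\begin{gather}
|\Omega|+|\omega|\le C\rho_k+E,\qquad |\Pi-\hat\Pi_k|\le C\delta+E,\label{s1}\\
|\overline{RA_Ff}-R_kF_k|+|\overline{RA_Mf}-R_kM_k|\le C\delta+E\rho_k,\label{s2}\\
|e_R|\le C_\sigma\delta+E .\label{s3}
\end{gather}

\begin{proof}
Proposition~1 gives $|\Omega^p|\le C\rho_k$. Since $|\Omega-\Omega^p|\le E$, \eqref{philip} gives $|f-\phi(\Omega^p)|\le E\rho_k$. By \eqref{mom},
\[
|H-H_k|\le\delta_k(C\rho_k^2+E\rho_k)\le C\delta+E .
\]
Also $|H_k|\le C\rho_k+E$. It follows that $|\omega|\le C\rho_k+E$ and
\begin{equation}\label{dR}
|R-R_k|\le(C\delta+E)/\rho_k^2 .
\end{equation}
Now \eqref{s1} follows from $|\Pi-\Pi_k|\le|H-H_k|+|R-R_k||H_k|$ and $|\Pi_k-\hat\Pi_k|\le E$. Replacing $f$ by $\phi(\Omega^p)$ and $R$ by $R_k$, and using \eqref{alloc}, gives \eqref{s2}.

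Averaging $J\omega=\Pi-G\Omega$ and using \eqref{hk} and \eqref{alloc}, we get $|\bar\omega-\omega_k^c|\le C\delta+E$. With \eqref{dR}, this yields
\[
|R_{k+1}-R_k(I+\delta_k\wg{\omega_k^c})|\le\delta_k(C\delta+E).
\]
Let $Y=R_r^TR$. Expand $R_r$ to first order, and use $Y\wg{Y^T\omega_r}=\wg{\omega_r}Y$ and $|\omega^c_k|\le C$. We obtain
\[
\big|Y_{k+1}-\exp\big((1-k_R\delta_k)\wg{e_{R,k}}\big)\big|\le\delta_k(C_\sigma\delta+E).
\]
The geodesic and norm distances on SO(3) are equivalent, so
\[
|e_{R,k+1}|\le(1-k_R\delta_k)|e_{R,k}|+\delta_k(C_\sigma\delta+E).
\]
Summing this recursion proves \eqref{s3} at the sampling times. The bound \eqref{dR} extends it to the whole step.
\end{proof}

\textit{Theorem 1:} (Global tracking of the full system) Let the platform be balanced and satisfy (C1), (C2), or (C3), with unsaturated commands. For every maneuver and every $\varepsilon>0$ there are $\sigma,\delta>0$ such that, from every initial state, the law \eqref{law} gives $\inf_k\delta_k>0$ and
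\begin{gather}
|e_p|+|e_v|+|R-R_d|\le\varepsilon+Ke^{-\lambda t},\label{main}\\
\sup_t\,(|\Omega|+|\omega|)\le K,\qquad\limsup_{t\to\infty}\,(|\Omega|+|\omega|)\le S .\label{bounds}
\end{gather}
The constant $K$ depends on the initial state but not on $\varepsilon$. The constants $S$ and $\lambda>0$ depend on neither. Under (C3), $|\omega-\omega_d|$ may be added to the left side of \eqref{main}.

\begin{proof}
Let $x=(e_p,e_v,H)$. For $k\ge1$ we have $|\Omega^p(t_k)|\le C|h_{k-1}|$, and \eqref{s1} gives $|h_{k-1}|\le|H_k|+C+E$. With \eqref{mom}, this shows that for all $k$,
\begin{equation}\label{rho}
\rho_k\le C(1+|x_k|)+E .
\end{equation}
Let $\Phi$ be the transition matrix of the linear system formed by $\dot e_p=e_v$, $m\dot e_v=-k_pe_p-k_ve_v$, and \eqref{dump}. By Proposition~2, $|\Phi(t,s)|\le C_0e^{-\lambda_\sigma(t-s)}$ for some $\lambda_\sigma\in(0,1]$, with $C_0$ independent of $\sigma$. The coefficients of this system are $C$-Lipschitz in time, so $\Phi(t_{k+1},t_k)$ differs from an Euler step by at most $C\delta_k^2$. Within a step, $e_p$ and $e_v$ vary by at most $C\delta+E$. Therefore \eqref{Fk}, \eqref{hk}, and \eqref{s2} give
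\begin{equation}\label{rec}
x_{k+1}=\Phi(t_{k+1},t_k)x_k+\delta_kd_k ,
\end{equation}
where the translational part of $d_k$ is bounded by $C\delta+E\rho_k$. The momentum part has the additional term $C|e_{R,k}||H_k|$, which comes from replacing $R_ka$ by $R_ra$. By \eqref{s3} and \eqref{rho},
\[
|d_k|\le(C_\sigma\delta+E(t_k))(1+|x_k|).
\]

We have $\sum_{j<k}\delta_je^{-\lambda_\sigma(t_k-t_{j+1})}\le3/\lambda_\sigma$. Choose $\delta$ with $3C_0C_\sigma\delta/\lambda_\sigma\le1/2$. This choice does not involve the initial state. With $X_k=1+\max_{j\le k}|x_j|$, variation of constants in \eqref{rec} gives
\[
X_k\le1+C_0|x_0|+\tfrac12X_k+C_0\sum_{j<k}\delta_jE(t_j)X_j .
\]
The sum $\sum_j\delta_jE(t_j)$ is bounded independently of $\sigma$ and $\delta$. By the discrete Gronwall inequality, so is $X_k$. Hence $\rho_k\le K$, the steps are bounded below, and the solution exists for all time. The same formula now gives $\limsup|x_k|\le\frac12(1+\limsup|x_k|)$, so $\limsup|x_k|\le1$. With \eqref{rho} and \eqref{s1}, this proves \eqref{bounds}.

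The translational block of \eqref{rec} is exponentially stable independently of $\sigma$, and its input is now bounded by $C\delta+E$. Thus $|e_p|+|e_v|\le C\delta+E$. By \eqref{close} and \eqref{s3}, $|R-R_d|\le C\sigma+C_\sigma\delta+E$.

Under (C3), on a step with $k\ge1$, Proposition~1 and \eqref{s1} give
\[
|J(\omega-\omega_k^c)|\le|h_k-h_{k-1}|+C\delta+E .
\]
Here $|\hat\Pi_k-\hat\Pi_{k-1}|\le C\delta+E$ and $|\omega_k^c-\omega_r(t_k)|\le C|e_{R,k}|$. Hence $|h_k-h_{k-1}|\le C_\sigma\delta+E$ and $|\omega-\omega_d|\le C\sigma+C_\sigma\delta+E$. The step $k=0$ is absorbed in $E$. Choosing first $\sigma$ and then $\delta$ small proves the theorem.
\end{proof}

\section{Hovering with Bounded Commands}\label{hov}
The commands in \eqref{law} grow as $\delta\to0$. In this section the commands stay arbitrarily close to their hover values, whatever the rotor time constants are. We consider a balanced platform with a single moment axis,
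\begin{equation}\label{rankone}
A_M=ac^T,\qquad c\in\R^n .
\end{equation}
By the proof of Lemma~1, all $c_i$ are nonzero. That proof also shows that \eqref{rankone} holds for every balanced platform with four bidirectional or five unidirectional rotors.

A \emph{trim} at the attitude $R^*$ is an interior point $\Omega^*$ of $\cU$ with $A\phi(\Omega^*)=(F^*,0)$, where $F^*=mgR^{*T}\hat z$. Bidirectional rotors may be at rest in a trim. Put $h=G\Omega^*$ and $D=\operatorname{diag}(2|\Omega_i^*|)$. Then
\begin{equation}\label{euler}
A_FD\Omega^*=2F^*,\qquad \Omega^*\cdot Dc=0,\qquad Dc\neq0 .
\end{equation}

\textit{Definition 3:} A trim is \emph{singular} if $h=0$ and, in addition, $Dc=G^Ty$ for some $y$ with $a\cdot Jy=0$. Otherwise it is \emph{regular}.

Choose the inertial frame so that the target pose is $(0,I)$. Let $R=\exp\wg\theta$, $\eta=H-h$, $w=\Omega-\Omega^*$, and $\nu=u-\Omega^*$. The state $x=(p,v,\theta,\eta,w)\in X=\R^{12+n}$ obeys
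\begin{equation}\label{expand}
\dot x=\cA x+\cB\nu+Q(x)+O(|x|^3).
\end{equation}
The linear part is
\begin{gather}
\dot p=v,\quad m\dot v=\theta\times F^*+A_FDw,\quad \alpha\dot w=\nu-w,\nonumber\\
J\dot\theta=\eta+h\times\theta-Gw,\qquad\dot\eta=(Dc\cdot w)\,a .\label{lin}
\end{gather}
The map $Q$ consists of quadratic forms and, for rotors at rest, multiples of $w_i|w_i|$. Hence $Q(sx)=s^2Q(x)$ for $s\ge0$, and $|Q(x)-Q(x')|\le C(|x|+|x'|)|x-x'|$. In this section, constants may depend on the trim.

The system \eqref{lin} is not controllable, since $\eta$ moves only along $a$. Let $\cC$ be its controllable subspace and $Z=X/\cC$.

\textit{Proposition 4:} (Uncontrollable modes) The map induced by $\cA$ on $Z$ is nilpotent. The linear forms that vanish on $\cC+\im\cA$ are exactly $\ell_b(x)=b\cdot\eta$ with $b\perp a$.

\begin{proof}
Let $\ell$ be a complex linear form with $\ell\cB=0$ and $\ell\cA=s\ell$. Write $\ell=q_1\cdot p+q_2\cdot mv+q_3\cdot J\theta+b\cdot\eta$, where the dot product is bilinear. Comparing coefficients in \eqref{lin} gives
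\begin{gather}
sq_1=0,\qquad q_1=smq_2,\qquad q_3=sb,\nonumber\\
F^*\times q_2+q_3\times h=sJq_3,\label{p1}\\
DA_F^Tq_2+(b\cdot a)Dc=G^Tq_3 .\label{p2}
\end{gather}
If $s\ne0$, then $q_1=q_2=0$. Since $G^T$ is real and injective, \eqref{p2} makes $q_3$ a complex multiple of a real vector. By \eqref{p1}, $q_3\cdot Jq_3=0$. So $q_3=0$ and $\ell=0$.

If $s=0$, then $q_1=q_3=0$, and \eqref{p1} makes $q_2$ parallel to $F^*$. Multiplying \eqref{p2} by $\Omega^*$ and using \eqref{euler} gives $F^*\cdot q_2=0$. So $q_2=0$, and then $b\cdot a=0$. Conversely, each $\ell_b$ with $b\perp a$ satisfies $\ell_b\cA=0$ and $\ell_b\cB=0$.
\end{proof}

A \emph{loop} is a solution of \eqref{lin} on a finite interval, with bounded input, that starts and ends at $x=0$.

\textit{Proposition 5:} (Second-order momentum transfer) At a regular trim, for every nonzero $b\perp a$ there is a loop with $\int\ell_b(Q(x))\,dt<0$.

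\begin{proof}
By \eqref{mom}, $b\cdot\dot\eta=(b\cdot Ra)\,c^T\phi(\Omega)$. Both factors vanish at the trim, so
\[
\ell_b(Q(x))=(d\cdot\theta)(Dc\cdot w),\qquad d=a\times b\ne0 .
\]
Take $s=\mathrm{i}\varpi$, with $\varpi>0$, that is not an eigenvalue of $\cA$. For each $\hat w\in\mathbb C^n$, \eqref{lin} has a periodic solution in $\cC$ with $w=\operatorname{Re}(\hat we^{st})$. Its attitude amplitude $\hat\theta$ satisfies
\[
d\cdot\hat\theta=s^{-1}(y_0\cdot a)(Dc\cdot\hat w)-G^Ty_0\cdot\hat w ,
\]
where $y_0=(sJ+\wg h)^{-1}d$.

Suppose that $d\cdot\hat\theta$ and $Dc\cdot\hat w$ are dependent as linear forms in $\hat w$. Then $y_0=\zeta y$, where $\zeta\in\mathbb C\setminus\{0\}$ and $y$ is a real vector with $G^Ty=Dc$. Thus
\[
d/\zeta=h\times y+\mathrm{i}\varpi Jy ,
\]
so $Jy$ and $h\times y$ are real multiples of $d$. The first fact gives $a\cdot Jy=0$ and $d\cdot y\neq0$. Since $h\times y\perp y$, the second then gives $h\times y=0$. Also $h\cdot y=\Omega^*\cdot Dc=0$. Hence $h=0$, and the trim is singular, a contradiction.

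We can therefore choose $\hat w$ with $Dc\cdot\hat w=1$ and $d\cdot\hat\theta=-1$. Along this solution $\ell_b(Q)$ has mean $-1/2$. Steer \eqref{lin} from the origin to the periodic orbit, follow the orbit for many periods, and steer back. The two transfers contribute a fixed amount, so the integral is eventually negative.
\end{proof}

\textit{Theorem 2:} (Controllability and stabilization of hover) Consider a balanced platform satisfying \eqref{rankone} and a regular trim. There are $T,r_0,C,\lambda>0$ with the following properties.

(a) If $|x_0|,|x_1|\le r_0$, some command steers $x_0$ exactly to $x_1$ in time $T$, with $|x|+|u-\Omega^*|\le C(|x_0|+|x_1|)^{1/2}$.

(b) There is a controller that measures only $(p,v,R,\omega)$, at multiples of $T$, and achieves
\begin{equation}\label{stab}
|x(t)|+|u(t)-\Omega^*|\le C\big(|x(0)|^{1/2}e^{-\lambda t}+\Delta^{1/2}\big)
\end{equation}
whenever $|x(0)|\le r_0$ and the disturbance wrench, if any, is bounded by $\Delta\le r_0$.

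\begin{proof}
By Proposition~5 and compactness of the unit circle in $a^\perp$, there are loops $x^0,\dots,x^{L-1}$ such that every nonzero $b\perp a$ has a negative integral on at least one of them. Extend them by zero to a common duration $T_0$. For $j\ge0$ define
\[
\mu_j=\int_0^{T_0}e^{(T_0-t)\cA}Q(x^{j\bmod L})\,dt,\qquad \bar\mu_j=e^{jT_0\cA}\mu_j .
\]

We claim that the nonnegative combinations of the $\bar\mu_j$ cover $Z$. Otherwise there is a nonzero form $\ell$ on $Z$ with $\ell\bar\mu_j\ge0$ for all $j$. By Proposition~4, $\mathcal N=e^{T_0\cA}-I$ is nilpotent on $Z$ and has the same image there as $\cA$. Let $i\ge0$ be maximal with $\ell\mathcal N^i\neq0$. Then $\ell\mathcal N^i=\ell_b$ for some nonzero $b\perp a$. Divide $\ell(I+\mathcal N)^j\mu_j\ge0$ by $\binom ji$, and let $j\to\infty$ in each residue class modulo $L$. This gives $\ell_b\mu_l\ge0$ for all $l$. But $\ell_b\mu_l=\int\ell_b(Q(x^l))\,dt$, contradicting the choice of the loops.

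Finitely many vectors $\bar\mu_0,\dots,\bar\mu_{M-1}$ already cover $Z$ in this way, and some combination of them with strictly positive coefficients vanishes in $Z$. Represent $\xi\in X$ modulo $\cC$ with coefficients linear in $\xi$, and add $C|\xi|$ times that combination. We obtain continuous functions $\beta_j$ with
\[
0\le\beta_j(\xi)\le C|\xi|,\qquad \xi'=\xi-\textstyle\sum_j\beta_j(\xi)\bar\mu_j\in\cC .
\]

Let $T=MT_0$, and let $\nu_\xi$ be the sum of two inputs. The first plays loop $j\bmod L$, scaled by $\beta_j(\xi)^{1/2}$, on $[T-(j+1)T_0,\,T-jT_0]$. Call its linear response $x_\xi$. The second is the minimum-energy input that steers \eqref{lin} from $0$ to $\xi'$ in time $T$. It has size $O(|\xi|)$. By construction, $x_\xi(T)=0$ and
\[
\int_0^Te^{(T-t)\cA}Q(x_\xi)\,dt=\sum_j\beta_j(\xi)\bar\mu_j .
\]
Let $|x_0|,|\xi|\le r$, with $r$ small. By Gronwall's inequality, the solution of \eqref{expand} under $\nu_\xi$ satisfies $x=O(r^{1/2})$ and $x-x_\xi=O(r)$. Hence $Q(x)-Q(x_\xi)=O(r^{3/2})$, and
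\begin{equation}\label{end}
x(T)=e^{T\cA}x_0+\xi+O(r^{3/2}).
\end{equation}

For (a), take $r=C_1(|x_0|+|x_1|)$ with $C_1$ large and then $r_0$ small. By \eqref{end}, the continuous map $\xi\mapsto\xi+x_1-x(T)$ sends the ball of radius $r$ into itself. At a fixed point, $x(T)=x_1$.

For (b), simulate $\alpha\dot{\hat\Omega}=u-\hat\Omega$ from $\hat\Omega(0)=\Omega^*$. Let $x_k=x(kT)$, and let $\hat x_k$ be the same state computed with $\hat\Omega$ in place of $\Omega$. Then $|\hat x_k-x_k|\le C|x_0|e^{-kT/|\alpha|}$. On period $k$, apply $\nu_\xi$ with $\xi=-e^{T\cA}\hat x_k$. The disturbance changes the solution by $O(\Delta)$ over one period. While $x_k$ is small, \eqref{end} therefore gives
\[
|x_{k+1}|\le\tfrac12|x_k|+C|x_0|e^{-kT/|\alpha|}+C\Delta .
\]
For small $r_0$, induction shows that this holds for all $k$. So $|x_k|+|\hat x_k|\le C(|x_0|e^{-2\lambda kT}+\Delta)$ for some $\lambda>0$. The square-root bound within each period gives \eqref{stab}.
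\end{proof}

A small error in the positions $l_i$ acts as a small disturbance wrench. Thus \eqref{stab} still keeps the platform near hover if the alignment \eqref{rankone} is slightly inexact.

\textit{Corollary 1:} (Slow motion along any path) For the platform of Theorem~2, let a continuous path of poses, indexed by $s\in[0,1]$, have a continuous family of regular trims $\Omega^*(s)$. For every $\varepsilon>0$ and all sufficiently large $T_f$, the platform can move exactly from the first hover state to the last in time $T_f$. Throughout the motion, its state and command stay within $\varepsilon$ of the hover state and trim at $s=t/T_f$.

\begin{proof}
By Theorem~2(a), each $s$ has a neighborhood in which any two hover states can be joined while the state and command stay within $\varepsilon/2$ of those at $s$. Shrink it so that the hover states and trims in it are also within $\varepsilon/2$ of those at $s$. Partition $[0,1]$ into finitely many intervals, each contained in such a neighborhood. On each interval, make the transfer and then hover for the remaining time.
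\end{proof}

\section{Minimum Number of Rotors}\label{min}
We now prove the lower bounds. They apply to all commands, and hence to all controllers.

\textit{Proposition 6:} (Balance is necessary) A pose-omnidirectional platform is balanced. This also holds in the model with $G=0$.

\begin{proof}
Take a constant maneuver and a solution satisfying \eqref{def}. Then $H$, $p$, and $\dot v$ are bounded, so $v$ is bounded. The long-time means of $RA_Ff$ and $RA_Mf$ are therefore $mg\hat z$ and $0$. Any limit point $\bar f$ of the means of $f$ lies in $\cU\cap[-S^2,S^2]^n$ and satisfies $A\bar f=(mgR_d^T\hat z,0)+O(\varepsilon S^2)$. Let $\varepsilon\to0$ and use compactness. Since $R_d$ is arbitrary and $\cU$ is a cone, the platform is balanced.
\end{proof}

\textit{Proposition 7:} (Four rotors cannot track the twist) No platform with four bidirectional rotors is twist-omnidirectional.

\begin{proof}
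Suppose one is. By Proposition~6 and Lemma~1, $A$ is injective with image $\R^3\times\R a$. Write its inverse as $(F,ya)\mapsto PF+yf^0$. Let $N$ span $\ker G$. For $i<j$ define
\begin{align*}
\ell_{ij}(G\Omega)&=N_j\Omega_i-N_i\Omega_j,\\
\Lambda_{ij}(f)&=\phi(N_j)f_i-\phi(N_i)f_j .
\end{align*}
The map $\ell=(\ell_{ij})$ is well defined and injective on $\R^3$. The kernel of $\Lambda=(\Lambda_{ij})$ is the line through $\phi(N)$. Fix a pair $(i_0,j_0)$ with $\ell_{i_0j_0}(a)\ne0$. By counting dimensions, there is $F_1$ with
\begin{equation}\label{F1}
\Lambda_{i_0j_0}(PF_1)=0,\qquad\Lambda(PF_1)\ne0 .
\end{equation}

Consider a maneuver with $R_d=I$ whose force $F_d=m\dot v_d+mg\hat z$ consists of blocks. A block holds $F_d=0$ for a time $T$ and then $F_d=F_1$ for a time $T$, with ramps of unit length between holds. Every positive integer $T$ is used infinitely often. Let $S$ be the bound in Definition~2, and set
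\[
\mathcal K(h)=\operatorname{conv}\{\phi(\Omega):G\Omega=h,\ |\Omega|\le S\}.
\]
Since $\Lambda_{ij}(\phi(\Omega))=\phi(N_j\Omega_i)-\phi(N_i\Omega_j)$ and $\phi$ is strictly increasing,
\begin{equation}\label{sign}
f\in\mathcal K(h)\ \Longrightarrow\ \operatorname{sgn}\Lambda_{ij}(f)=\operatorname{sgn}\ell_{ij}(h).
\end{equation}
The map $\mathcal K$ has compact graph and convex values. So the inclusion $f(t)\in\mathcal K(h(t))$ a.e.\ is preserved when $h$ converges uniformly and $f$ converges weakly~\cite[Sec.~1.4]{ac}.

Fix $T$, let $\varepsilon\to0$, and restrict each solution to a sufficiently late block with hold time $T$. Along a subsequence, $H$ and $G\Omega$ converge uniformly to one Lipschitz function $h$, and $f$ converges weakly to $\bar f$ with $A\bar f=(F_d,\dot h)$. Thus $h=h_\perp+s(t)a$, where $h_\perp\perp a$ is the same on both holds. Now let $T\to\infty$ along a further subsequence. We obtain one vector $h_\perp$ and, for each $F\in\{0,F_1\}$, a bounded Lipschitz function $s$ on $[0,\infty)$ with $(s,\dot s)\in\Gamma_F$ a.e., where
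\[
\Gamma_F=\{(s,y):PF+yf^0\in\mathcal K(h_\perp+sa)\}.
\]

The set $\Gamma_F$ is compact and convex in $y$. If it missed the line $y=0$, its parts above and below that line would have disjoint compact projections on the $s$-axis. The continuous function $s$ would stay in one of them and would be unbounded. So $PF\in\mathcal K(h_\perp+s_Fa)$ for some $s_F$.

For $F=0$, \eqref{sign} and the injectivity of $\ell$ give $h_\perp=0$. For $F=F_1$, \eqref{sign} and the first part of \eqref{F1} then give $s_F=0$. By \eqref{sign} again, $\Lambda(PF_1)=0$, contradicting \eqref{F1}.
\end{proof}

This also shows that the growth of the commands in Theorem~1 cannot be avoided with four rotors. If the commands were bounded independently of $\varepsilon$ for every maneuver, the second derivatives of $e_p$ and $R-R_d$ would be bounded. Their first derivatives would then be ultimately of order $\varepsilon^{1/2}$, contradicting Proposition~7.

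The next result shows that the rotor momentum is essential. Part (b) is related to the known failure of small-time local controllability for a rigid body with one torque~\cite{kerai}.

\textit{Proposition 8:} (The model without rotor momentum) Set $G=0$.

(a) A pose-omnidirectional platform has $\rank A=6$.

(b) Suppose \eqref{rankone} holds. Every attitude $R^*$ has a neighborhood such that, from $R^*$ and certain arbitrarily small angular velocities, the attitude leaves this neighborhood under every command.

\begin{proof}
(a) The platform is balanced. If $\rank A<6$, there is $b\ne0$ with $b^TA_M=0$, and then
\[
\tfrac{d}{dt}\,b\cdot J\omega=b\cdot(J\omega\times\omega).
\]
Take the $2\pi$-periodic maneuver with $p_d=0$ and $\omega_d=J^{-1}b\sin t$. Let $\varepsilon\to0$ and restrict to late periods. Since $\omega$ and $\dot\omega$ are uniformly bounded and $R\to R_d$, we get $\omega\to\omega_d$ uniformly. The integrated identity passes to the limit and gives $|b|^2\sin t\equiv0$, a contradiction.

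(b) Write $J\omega=P+ya$ with $P\perp a$. Projecting \eqref{eom} on $a^\perp$ gives
\[
\dot P=y^2b+yLP+O(|P|^2),\qquad b=a\times J^{-1}a,
\]
where $L$ is a linear map of $a^\perp$. Use the chart
\[
R=R^*\exp\wg{J^{-1}\chi}\exp(\varphi\wg{J^{-1}a}),\qquad\chi\perp a .
\]
In this chart the body velocity $J^{-1}a$ is exactly $\partial/\partial\varphi$. So, for $|\chi|,|\varphi|\le\epsilon$, we have $\dot\varphi=y+O(|P|)$ and $\dot\chi=P+O(\epsilon|P|)$. The variable $V=e^{-\varphi L}P$ obeys
\[
\dot V=y^2\big(b+O(\epsilon|b|)\big)+O(|V|^2),\quad\dot\chi=V+O(\epsilon|V|),
\]
with constants independent of $y$.

Let $b_0=b/|b|$, or any unit vector in $a^\perp$ if $b=0$. Start at $R^*$ with $J\omega=rb_0$, $r>0$, and put $U=r+|b|\int_0^ty^2$. Take $\epsilon$ small. As long as the attitude is in the chart and $|V-Ub_0|\le U/2$, we have $b_0\cdot\dot\chi\ge U/4$, and hence $\int_0^tU\le4\epsilon$. Since $U$ is nondecreasing,
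\[
|V-Ub_0|\le C\epsilon U+C\!\int_0^tU^2\le5C\epsilon U<U/2 .
\]
The inequality $|V-Ub_0|\le U/2$ therefore persists. Thus $b_0\cdot\dot\chi\ge r/4$ until the attitude leaves the chart, which it must do for every $r>0$.
\end{proof}

\textit{Theorem 3:} (Minimum rotor counts) In the model of Section~\ref{mod}, with unsaturated commands, the following hold.
\begin{itemize}
\item[(i)] A bidirectional platform is pose-omnidirectional if and only if it is balanced.
\item[(ii)] The least number of rotors of a pose-omnidirectional platform is four if they are bidirectional and five if they are unidirectional.
\item[(iii)] The least number of bidirectional rotors of a twist-omnidirectional platform is five.
\item[(iv)] If $G$ is replaced by zero, a pose-omnidirectional platform needs at least six bidirectional or seven unidirectional rotors.
\end{itemize}

\begin{proof}
Part (i) follows from Theorem~1 and Proposition~6. The lower bounds in (ii) and (iii) follow from Lemma~1 and Propositions~6 and~7. By Theorem~1, the platforms of Section~\ref{ex} attain them. Part (iv) follows from Proposition~8(a), since a balanced unidirectional platform has $\ker A\ne0$.
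\end{proof}

\section{Example Platforms}\label{ex}
Let $a=(0,0,1)$. For axes with $a\cdot z_i\ne0$ and arbitrary arm lengths $r_i$, place the rotors at
\begin{equation}\label{place}
l_i=r_iz_i+c_i\,z_i\times a,\qquad c_i=\kappa_i/(a\cdot z_i).
\end{equation}
Then $l_i\times z_i+\kappa_iz_i=c_ia$, so \eqref{rankone} holds.

\subsection{Four Bidirectional Rotors}
Let the axes point to the vertices of a regular tetrahedron,
\[
\sqrt3\,z_i=(1,1,1),\ (-1,-1,1),\ (1,-1,-1),\ (-1,1,-1).
\]
Use two propellers of each handedness: with $(s_i)=(1,1,-1,-1)$, let $\kappa_i=s_i\kappa$ and $\gamma_i=-s_i\gamma$, where $\kappa,\gamma>0$. Then $c_i=\sqrt3\kappa$ for all $i$. Since $\sum z_i=0$ and $\sum z_iz_i^T=\frac43I$, the thrusts
\begin{equation}\label{tet}
f_i=\tfrac34\,z_i\cdot F
\end{equation}
produce the wrench $(F,0)$. The platform is balanced and satisfies (C1).

Every trim is regular, for every inertia tensor. Indeed, $G\Omega^*=0$ forces $\Omega^*$ to be parallel to $(s_i)$. Then $Dc$ is parallel to $(1,1,1,1)$, and so is $G^Ta$. The solution of $G^Ty=Dc$ is thus a nonzero multiple of $a$, and $a\cdot Jy\ne0$.

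Theorem~2 and Corollary~1 therefore apply to every pose and every continuous path, including the attitudes at which rotors stop. By \eqref{tet}, a limit $|u_i|\le\bar u$ can be respected as soon as the maximum thrust $\bar u^2$ exceeds $\frac34mg$. For the mass of $1.481$~kg reported in~\cite{lee}, this threshold is $10.9$~N, below the $12.6$~N reported there for one rotor. By Proposition~8(b), the same platform cannot be stabilized at any pose in the model with $G=0$.

\subsection{Five Bidirectional Rotors}
Add to this platform a rotor with axis along $(1,2,3)$, at any position. The platform remains balanced. Two tetrahedral axes span a plane on which two coordinates agree up to sign, and the new axis lies in no such plane. Any three of the five axes are thus independent, and (C3) holds.

\subsection{Five Unidirectional Rotors}
Use identical propellers, $\kappa_i=\kappa$ and $\gamma_i=-\gamma$, placed by \eqref{place} with
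\[
z_{1,2}=(\pm\tfrac45,0,\tfrac35),\quad z_{3,4}=(0,\pm\tfrac35,-\tfrac45),\quad z_5=a .
\]
Then $\im A=\R^3\times\R a$. The positive vector $N=(27,27,64,64,70)$ satisfies $\sum N_iz_i=0$ and $\sum N_ic_i=\kappa(90-160+70)=0$. So $N\in\ker A$, and $N\in\ker G$ because $G=-\gamma A_F$. The platform is balanced and satisfies (C2).

For a large constant $\beta$, define trims by $\phi(\Omega^*)=A^\dagger(F^*,0)+\beta N$. As $\beta\to\infty$, uniformly in the attitude,
\[
\beta^{-1/2}G\Omega^*\to-\gamma\big(\tfrac65\sqrt{27}-\tfrac{64}5+\sqrt{70}\big)a\ne0 .
\]
These trims are positive, regular, and continuous in the attitude. Hence Theorem~2 and Corollary~1 apply at every pose, provided the command limits exceed the trims. In these motions no rotor stops or reverses.

\section{Conclusion and Future Work}\label{con}
We have shown that omnidirectional flight does not require an allocation matrix of rank six when the rotor momentum is modeled. With unsaturated commands, four bidirectional or five unidirectional rotors are necessary and sufficient to track every maneuver to any pose tolerance. Five bidirectional rotors are necessary and sufficient to track the velocities too. With bounded commands, the pose-minimal platforms of Section~\ref{ex} can be locally stabilized at every pose and moved slowly along every path.

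These results are theoretical and have not been tested on hardware. Small propellers store little momentum, so the speed bound in Theorem~1 may be large and the region of attraction in Theorem~2 may be small. Sizing the rotor inertia for a given maneuver is a natural next step. The exact envelope of maneuvers under command limits, the effect of reversing delay, and the minimum number of unidirectional rotors for twist tracking remain open.

\begin{thebibliography}{99}
\bibitem{park} S. Park, J. Her, J. Kim, and D. Lee, ``Design, modeling and control of omni-directional aerial robot,'' in \emph{Proc. IEEE/RSJ IROS}, 2016.
\bibitem{bres} D. Brescianini and R. D'Andrea, ``Design, modeling and control of an omni-directional aerial vehicle,'' in \emph{Proc. IEEE ICRA}, 2016.
\bibitem{tog} M. Tognon and A. Franchi, ``Omnidirectional aerial vehicles with unidirectional thrusters: Theory, optimal design, and control,'' \emph{IEEE Robot. Autom. Lett.}, vol.~3, no.~3, 2018.
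\bibitem{lee} H. Lee, S. Cheng, Z. Wu, J. Lim, R. Siegwart, and N. Hovakimyan, ``Geometric tracking control of omnidirectional multirotors for aggressive maneuvers,'' arXiv:2209.10024.
\bibitem{ham} M. Hamandi, L. Seneviratne, and Y. Zweiri, ``Static hovering realization for multirotor aerial vehicles with tiltable propellers,'' arXiv:2207.10929.
\bibitem{mich} G. Michieletto, M. Ryll, and A. Franchi, ``Fundamental actuation properties of multirotors: Force--moment decoupling and fail--safe robustness,'' \emph{IEEE Trans. Robot.}, vol.~34, no.~3, 2018.
\bibitem{paulos} J. Paulos, B. Caraher, and M. Yim, ``Emulating a fully actuated aerial vehicle using two actuators,'' in \emph{Proc. IEEE ICRA}, 2018.
\bibitem{pendu} A. Ali, Q. Sabl\'e, C. Gabellieri, and A. Franchi, ``The PenduMAV: A six-input omnidirectional MAV without internal forces -- design, dynamics, and SE(3) control,'' arXiv:2510.15071.
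\bibitem{ali} A. Ali, C. Gabellieri, and A. Franchi, ``Exact thrust-reversal limits of a bidirectional propeller under bounded motor torque,'' arXiv:2608.06991.
\bibitem{franchi} A. Franchi and M. Mizzoni, ``Differential realizability of multirotor control allocation at propeller reversals: Redundancy is necessary and the pseudoinverse fails,'' arXiv:2609.13588.
\bibitem{smeur} E. J. J. Smeur, Q. Chu, and G. C. H. E. de Croon, ``Adaptive incremental nonlinear dynamic inversion for attitude control of micro air vehicles,'' \emph{J. Guid. Control Dyn.}, vol.~39, no.~3, 2016.
\bibitem{mcb} S. Mart\'inez, J. Cort\'es, and F. Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~7, 2003.
\bibitem{bls} M. Barbero-Li\~n\'an and M. Sigalotti, ``High-order sufficient conditions for configuration tracking of affine connection control systems,'' \emph{Syst. Control Lett.}, vol.~59, 2010.
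\bibitem{crouch} P. E. Crouch, ``Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models,'' \emph{IEEE Trans. Autom. Control}, vol.~29, no.~4, 1984.
\bibitem{cc} J.-M. Coron and E. Cr\'epeau, ``Exact boundary controllability of a nonlinear KdV equation with critical lengths,'' \emph{J. Eur. Math. Soc.}, vol.~6, 2004.
\bibitem{lo} P. Lucibello and G. Oriolo, ``Robust stabilization via iterative state steering with an application to chained-form systems,'' \emph{Automatica}, vol.~37, no.~1, 2001.
\bibitem{anderson} B. D. O. Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~1, 1977.
\bibitem{ac} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{kerai} E.-Y. Kera\"i, ``Analysis of small time local controllability of the rigid body model,'' in \emph{Proc. IFAC Conf. System Structure and Control}, 1995.
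\end{thebibliography}

\end{document}
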